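\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\renewcommand{\P}{\mathbb P}
\newcommand{\smax}{\operatorname{smax}}

\begin{document}
\title{Inference in Continuous Piecewise Linear Regression:\\ Sharp Thresholds for the Smoothing and the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hahn, Banerjee and Sen showed that the Nesterov smoothed least squares estimator of two intersecting planes is $\sqrt n$ consistent and asymptotically normal when the dimension $d$ is fixed and the smoothing parameter satisfies $\mu=o(n^{-1/2})$. We determine how far this conclusion extends. For their estimator, with any number of planes, the condition $\mu=o(n^{-1/2})$ is necessary and sufficient. After a known shift of the intercepts the exact condition becomes $\mu=o(n^{-1/4})$ for regular designs. We then add one linear least squares step, which omits observations near the estimated change planes. The result is asymptotically normal, with valid confidence intervals, for continuous piecewise affine functions with any fixed number of pieces, convex or not. For sub-Gaussian covariates it needs only $d=o(n/\log n)$ and $\mu=o(1/\sqrt{\log n})$. Finally, the order $n/\log n$ is optimal: if $d\log n/n\to\infty$, no estimator attains any polynomial rate for a single intercept, even with two planes.
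\end{abstract}

\section{Introduction}
Consider i.i.d.\ observations $\{(X_i,Y_i)\}_{i=1}^n$ from the model
\begin{equation}\label{eq:model}
Y=g_0(Z)+\eps,\qquad Z=(X,1)\in\R^{d+1},\qquad \E(\eps\mid X)=0,
\end{equation}
where $g_0$ is a continuous piecewise affine (PWA) function of $x$ on a convex domain. Its $k\ge2$ distinct pieces are $z\mapsto\theta_{0j}^\top z$. The number $k$ is given, and the aim is inference on $\theta_0=(\theta_{01},\dots,\theta_{0k})$. Let the \emph{cell} $C_j$ be the set on which $g_0$ agrees with the $j$th piece and with no other, and put
\begin{equation}\label{eq:Sigma}
\dot g(z)=\big(z\,\I(z\in C_j)\big)_{j=1}^k,\qquad H=P[\dot g\dot g^\top],\qquad
\Sigma=H^{-1}P[\eps^2\dot g\dot g^\top]H^{-1}.
\end{equation}
The matrix $H$ is block diagonal with blocks $H_j=P[ZZ^\top\I(Z\in C_j)]$. Thus $\Sigma$ is the asymptotic covariance of an oracle that knows the cells and runs a linear regression on each.

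The least squares criterion for \eqref{eq:model} is not differentiable. \citet{HBS} therefore replace each maximum by the approximation of \citet{Nesterov}, whose gradient has Lipschitz constant of order $1/\mu$. Their main result (Theorem~6) concerns the maximum of two planes in fixed dimension, smoothed with the entropy prox function. It states that the smoothed least squares estimator (LSE) is $\sqrt n$ consistent with limit $N(0,\Sigma)$ if $\mu=o(n^{-1/2})$; in their notation $\Sigma=V^{-1}WV^{-1}$. This leaves open how much smoothing, and how many covariates, such inference can tolerate. Two examples show what the answers look like.

\begin{example}
Let $X$ be uniform on $[-1,1]^d$ with $d$ fixed, and let $g_0$ be a maximum of $k$ planes, each active on a set of positive volume. With $\mu=n^{-1/3}$ the smoothed LSE is not $\sqrt n$ consistent, but subtracting $\mu\log k$ from its intercepts restores the limit $N(0,\Sigma)$. With $\mu=n^{-1/5}$ this correction is not enough. The refitted estimator of Section~\ref{sec:alg} has the limit $N(0,\Sigma)$ however slowly $\mu\to0$.
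\end{example}

\begin{example}
Let $g_0=b+\max\{0,a^\top x\}$, with covariates of unknown distribution that satisfy the conditions of Section~\ref{sec:growing} and are sub-Gaussian. If $d=n/(\log n)^{1.01}$, then $b$ has a confidence interval of length $O(n^{-1/2})$. If $d=n/(\log n)^{0.99}$, no method estimates $b$ uniformly even at rate $n^{-0.01}$, although the oracle still attains $n^{-1/2}$.
\end{example}

The paper makes three contributions.
\begin{enumerate}
\item Theorem~\ref{thm:fixed} gives an expansion of the estimator of \citet{HBS} for a maximum of any number of planes, any symmetric prox function and any $\mu\to0$. It yields necessary and sufficient conditions on $\mu$ for the limit $N(0,\Sigma)$.
\item Theorem~\ref{thm:main}, the main result, shows that one trimmed linear refit of the smoothed LSE has the oracle limit without any convexity of $g_0$. For sub-Gaussian covariates the only growth condition is $(d/n+\mu^2)\log n\to0$.
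\item Theorem~\ref{thm:lower} shows that the dimension $n/\log n$ cannot be improved by more than a constant factor, whatever estimator is used.
\end{enumerate}

Limit theory for segmented regression in fixed dimension goes back to \citet{Feder} and \citet{vdGeer}, and \citet{Das} treat a locally smoothed broken stick. In growing dimension, \citet{Ghosh} and \citet{KimLee} analyze iterative algorithms for a maximum of planes, and \citet{KanjLee} do so for a difference of two maxima. Under sub-Gaussian, anti-concentrated designs they obtain Euclidean error of order $\sqrt{d/n}$ up to logarithmic factors. Such bounds give neither a $\sqrt n$ rate nor a limit law for a single coefficient. General debiasing methods do give limit laws, for $d$ up to about $n^{2/3}$ for $Z$-estimators \citep{Lin} and for $d\log^2n=o(n)$ for linear projection parameters \citep{Chang}. They rely on higher order smoothness, which fails at a kink. We know of no earlier limit law for \eqref{eq:model} with $d\to\infty$, and no earlier lower bound on the admissible sample size for $\sqrt n$ inference in this model beyond $n\gtrsim d$.

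Several ideas are borrowed. \citet{Mazumder} correct Nesterov smoothing by a constant, and a smoothing bias of second order is familiar from quantile regression \citep{Fernandes}. \citet{Feder} deletes observations near the true change points as a device of proof. Refitting on estimated cells is the step iterated by \citet{Ghosh}. Our preliminary rate uses the small-ball method of \citet{Mendelson}. The lower bound adapts the hidden direction construction of \citet{DKS}, including its use of Legendre polynomials; see \citet{CaiLow} for moment matching with non-smooth functionals.

Section~\ref{sec:smooth} describes the smoothing and Section~\ref{sec:alg} the estimator. Section~\ref{sec:stat} states the results, whose proofs are in the appendix.

\section{Smooth approximation of PWA functions}\label{sec:smooth}
We write $\theta z=(\theta_1^\top z,\dots,\theta_k^\top z)$ and use $\|\cdot\|$ for the Euclidean norm. The empirical measure of the first $m$ observations is $\P_m$, and $\|f\|_m^2=\P_mf^2$. Positive constants $c,C$ may change from line to line but do not depend on $n$.

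A \emph{max--min form} is a map $\Phi(u)=\max_{A\in\mathcal A}\min_{j\in A}u_j$ on $\R^k$, where $\mathcal A$ is a nonempty family of nonempty subsets of $\{1,\dots,k\}$. The following result is due to \citet{Ovchinnikov}.

\begin{lemma}\label{lem:rep}
A continuous PWA function on a closed convex domain, with pieces $\theta_{01},\dots,\theta_{0k}$, equals $\Phi_0(\theta_0z)$ for some max--min form $\Phi_0$.
\end{lemma}

We prefer this representation to a difference of convex functions because its parameters are the pieces themselves. There are finitely many forms, and $\Phi_0$ need not be known or unique. If the coordinates of $u$ are distinct, then $\Phi(u)=u_j$ for an index $j=J_\Phi(u)$ that depends only on their ordering.

\subsection{Centered smoothing}
Let $\rho\ge0$ be a prox function on the unit simplex $Q_p$. We take it to be continuous, symmetric in its arguments and $1$-strongly convex for the Euclidean norm. Its maximum $\rho_*$ is attained at the vertices, and is positive for $p\ge2$. For $\mu>0$ define
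\[
\smax_\mu(u)=\max_{w\in Q_p}\{\langle u,w\rangle-\mu\rho(w)\}+\mu\rho_* .
\]
Apart from the last term, this is the approximation of \citet{Nesterov}. By his Theorem~1, its gradient is the maximizer $w^\mu(u)\in Q_p$, which is $\mu^{-1}$-Lipschitz in $u$.

\begin{lemma}\label{lem:smooth}
We have $0\le\smax_\mu(u)-\max_ju_j\le\mu\rho_*$. If $u_j$ exceeds all other coordinates by at least $\Gamma>0$, then $1-w_j^\mu(u)\le\mu\rho_*/\Gamma$, and $\smax_\mu(u)-u_j=o(\mu)$ as $\mu\to0$.
\end{lemma}
\begin{proof}
Let $u_j$ be a largest coordinate and $w=w^\mu(u)$. Comparison with the $j$th vertex gives
\[
0\le\smax_\mu(u)-u_j\le-\Gamma(1-w_j)+\mu\{\rho_*-\rho(w)\},
\]
also when $\Gamma=0$. The claims follow, the last by continuity of $\rho$.
\end{proof}

Let $\Phi^\mu$ be obtained from $\Phi$ by replacing the maximum by $\smax_\mu$ and each minimum by $u\mapsto-\smax_\mu(-u)$. Then $|\Phi^\mu-\Phi|\le C\mu$, and both functions are $1$-Lipschitz for the supremum norm.

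\subsection{Two prox functions}
The entropy prox function $\rho(w)=\sum_jw_j\log w_j+\log p$ gives $\smax_\mu(u)=\mu\log\sum_je^{u_j/\mu}$. The squared error prox function $\rho(w)=\frac12\|w-p^{-1}\mathbf 1\|^2$ gives
\begin{equation}\label{eq:sq}
\smax_\mu(u)=\max_{w\in Q_p}\{\langle u,w\rangle+\tfrac\mu2(1-\|w\|^2)\}.
\end{equation}

\section{The refitting algorithm}\label{sec:alg}
Let $\Theta$ be the parameter space and let $\mathcal L$ be a collection of forms containing $\Phi_0$. One may take all forms, or only the maximum if $g_0$ is known to be convex.

\begin{algorithm}[h]
\caption{Smoothed least squares with a trimmed refit}\label{alg}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{data, smoothing parameter $\mu$, pilot size $m<n$, margin $\tau>0$}
\Output{estimate $\check\theta=(\check\theta_1,\dots,\check\theta_k)$}
Let $(\hat\Phi,\hat\theta)$ minimize $\P_m\{Y-\Phi^\mu(\theta Z)\}^2$ over $\mathcal L\times\Theta$\;
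Keep the indices $i>m$ with $\min_{j\ne l}|(\hat\theta_j-\hat\theta_l)^\top Z_i|>\tau$\;
Group them by the ordering of the coordinates of $\hat\theta Z_i$, and discard every group with fewer than $\tau n$ members\;
Let $I_j$ be the set of remaining indices with $J_{\hat\Phi}(\hat\theta Z_i)=j$\;
Set $\hat H_j=n^{-1}\sum_{i\in I_j}Z_iZ_i^\top$ and $\check\theta_j=\hat H_j^{-1}n^{-1}\sum_{i\in I_j}Z_iY_i$ (or $\check\theta_j=\hat\theta_j$ if $\hat H_j$ is singular)\;
\end{algorithm}

The smoothed fit is used only to assign observations to cells. Line~2 removes observations whose ordering is in doubt. Line~3 removes orderings that are too rare for the pilot to have learned which piece they select. If all remaining labels are right, line~5 is a correctly specified linear regression, so it has no bias from either smoothing or nonlinearity.

For a contrast $v=(v_1,\dots,v_k)\in\R^{k(d+1)}$ we estimate $v^\top\Sigma v$ by
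\[
\hat s^2=\frac1n\sum_{j=1}^k\sum_{i\in I_j}(v_j^\top\hat H_j^{-1}Z_i)^2(Y_i-\hat\theta_j^\top Z_i)^2 .
\]
As in \citet{HBS}, line~1 is a non-convex problem, and we make no claim about the time needed to solve it. The analysis of Algorithm~\ref{alg} uses only that the criterion at $(\hat\Phi,\hat\theta)$ is no larger than at $(\Phi_0,\theta_0)$.

\section{Statistical properties: asymptotic normality and its limits}\label{sec:stat}
The pieces are identified only up to their numbering. All statements below hold after a suitable relabelling of the estimated pieces, and $k$ is fixed throughout.

\subsection{The smoothed LSE in fixed dimension}
Let $g_0(z)=\max_j\theta_{0j}^\top z$. The estimator of \citet{HBS} uses the uncentered smoothing,
\[
\bar\theta_n\in\arg\min_{\theta\in\Theta}\P_n\{Y-\smax_{\mu_n}(\theta Z)+\mu_n\rho_*\}^2 .
\]
The next assumption says that $\theta_0$ is identified and that the objects in \eqref{eq:Sigma} are well defined.

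\begin{assumption}[Fixed model]\label{as:fixed}
The law $P$ does not depend on $n$, $\E[(1+\eps^2)\|Z\|^2]<\infty$, $P(Z\in\bigcup_jC_j)=1$, and $H$ is nonsingular. The set $\Theta\ni\theta_0$ is compact. Every $\theta\in\Theta$ with $\max_j\theta_j^\top Z=g_0(Z)$ a.s.\ is a relabelling of $\theta_0$ and is interior to $\Theta$.
\end{assumption}

Let $\iota$ be the parameter with all slopes $0$ and all intercepts $1$, and put
\[
D_\mu(z)=\smax_\mu(\theta_0z)-g_0(z),\quad \dot g^\mu(z)=\big(w_j^\mu(\theta_0z)\,z\big)_{j=1}^k,\quad \beta(\mu)=P[D_\mu\|Z\|].
\]

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{as:fixed}, $\beta(\mu)=o(\mu)$, and for every positive sequence $\mu_n\to0$,
\begin{equation}\label{eq:expansion}
\bar\theta_n-\theta_0=\mu_n\rho_*\iota+H^{-1}\P_n[\eps\dot g]-H^{-1}P[D_{\mu_n}\dot g^{\mu_n}]+o_P\big(n^{-1/2}+\beta(\mu_n)\big).
\end{equation}
This has the following consequences.
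\begin{enumerate}
\item $\sqrt n(\bar\theta_n-\theta_0)\stackrel d\to N(0,\Sigma)$ if and only if $\mu_n=o(n^{-1/2})$.
\item $\sqrt n(\bar\theta_n-\mu_n\rho_*\iota-\theta_0)\stackrel d\to N(0,\Sigma)$ if $\beta(\mu_n)=o(n^{-1/2})$. For bounded $X$ this condition is also necessary.
\item Suppose that $X$ is supported on a convex body, with a density bounded above and away from zero there. For the entropy and squared error prox functions $\beta(\mu)\asymp\mu^2$, so the limit in statement~2 holds if and only if $\mu_n=o(n^{-1/4})$.
\end{enumerate}
\end{theorem}

\subsection{The refitted estimator in growing dimension}\label{sec:growing}
Now let $g_0(z)=\Phi_0(\theta_0z)$ for an arbitrary form. The objects $d$, $P$, $\Theta$, $\theta_0$ and $\Phi_0$ may depend on $n$, while the constant $L$ below does not.

\begin{assumption}[Parameter space]\label{as:par}
We have $\theta_0\in\Theta\subset\{\|\theta\|\le L\}$ with $\Theta$ closed. Moreover $P(Z\in C_j)\ge1/L$ and $\|\theta_{0j}-\theta_{0l}\|\ge1/L$ for all $j\ne l$.
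\end{assumption}

\begin{assumption}[Design and errors]\label{as:design}
With $u$ ranging over unit vectors,
(a) $\sup_{n,u}P(|u^\top Z|\le t)\to0$ as $t\to0$;
(b) the variables $(1+\eps^2)(u^\top Z)^2$ are uniformly integrable over $n$ and $u$;
(c) $1/L\le\E(\eps^2\mid X)\le L$ a.s.
\end{assumption}

\begin{assumption}[Orders of $d$ and $\mu_n$]\label{as:rate}
There are $B_n\ge1$ such that
\[
n\sup_{\|u\|=1}P(|u^\top Z|>B_n)\to0\qquad\text{and}\qquad \kappa_n:=B_n^2\,(d/n+\mu_n^2)\to0 .
\]
\end{assumption}

If the variables $u^\top Z$ are uniformly sub-Gaussian, one can take $B_n=C\sqrt{\log n}$, and Assumption~\ref{as:rate} becomes
\[
d=o(n/\log n),\qquad \mu_n=o(1/\sqrt{\log n}).
\]
For a fixed bounded design it only requires $\mu_n\to0$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:par}--\ref{as:rate} hold, and run Algorithm~\ref{alg} with $m=\lceil n\kappa_n^{1/2}\rceil$ and $\tau=\kappa_n^{1/10}$. For every deterministic sequence of unit vectors $v=v_n$, the following statements hold.
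\begin{enumerate}
\item $\sqrt n\,v^\top(\check\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\eps_i\,v^\top H^{-1}\dot g(Z_i)+o_P(1)$.
\item The variance $v^\top\Sigma v$ is bounded above and away from zero, $\hat s^2-v^\top\Sigma v=o_P(1)$, and
\[
\sqrt n\,v^\top(\check\theta-\theta_0)/\hat s\stackrel d\to N(0,1).
\]
\end{enumerate}
In particular, $\sqrt n(\check\theta-\theta_0)\stackrel d\to N(0,\Sigma)$ if the model is fixed.
\end{theorem}

The sequence of models is arbitrary. Hence the intervals $v^\top\check\theta\pm1.96\,\hat s/\sqrt n$ have asymptotic coverage $95\%$ uniformly over any class in which the assumptions hold uniformly.

\subsection{Optimality of the dimension $n/\log n$}
For $d\ge2$ write $X=(T,G)\in\R\times\R^{d-1}$ and let $\nu_0=\mathrm{Unif}[-1,1]\otimes N(0,I_{d-1})$. Let $\mathcal P_d$ be the class of two-plane models
\[
Y=b+\max\{0,\,T+\gamma^\top G\}+\eps,\qquad |b|\le1,\quad\|\gamma\|\le1,
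\]
in which $X$ has a $\nu_0$-density with values in $[1/2,3/2]$, and
\[
\E(\eps\mid X)=0,\qquad 1/2\le\E(\eps^2\mid X)\le2,\qquad \E(e^{\eps^2/4}\mid X)\le2 .
\]

\begin{theorem}\label{thm:lower}
The classes $\mathcal P_d$ have uniformly sub-Gaussian covariates and satisfy Assumptions~\ref{as:par} and~\ref{as:design} uniformly in $d$. Moreover, the following statements hold.
\begin{enumerate}
\item There are absolute constants $c,C$ such that, for large $n$ and $d\le cn/\log n$, Algorithm~\ref{alg} yields an estimator $\check b$ with $\sup_{P\in\mathcal P_d}P^n(|\check b-b|>Cn^{-1/2})\le1/4$.
\item For each $\eta\in(0,1/2)$ there is $C_\eta$ such that, for large $n$ and $d\ge C_\eta n/\log n$, every estimator $\hat b$ satisfies
\[
\sup_{P\in\mathcal P_d}P^n\big(|\hat b-b|>n^{-\eta}\big)\ge\frac12-\frac3n .
\]
\end{enumerate}
\end{theorem}

The lower bound uses two features of the model in Section~4 of \citet{HBS}: the design law is unknown, and the error law may depend on $X$. It does not cover the submodels with known design or with errors independent of $X$.

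\appendix
\section{Proofs of Section~\ref{sec:stat}}
We drop the index of $\mu_n$. Two auxiliary lemmas are proved in Section~\ref{sec:add}.

\subsection{Expansion of the smoothed LSE}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Lemma~\ref{lem:smooth}, $D_\mu/\mu$ is bounded and tends to zero a.s. Dominated convergence gives
\begin{equation}\label{eq:D}
P[D_\mu\|Z\|^2]=o(\mu),\qquad\text{and so}\qquad\beta(\mu)=o(\mu).
\end{equation}

\emph{Consistency.} The unsmoothed loss is continuous in $\theta\in\Theta$ and has an integrable envelope, so it obeys a uniform law of large numbers. Its expectation is minimized exactly at the relabellings of $\theta_0$ in $\Theta$. Smoothing changes the criterion by $o_P(1)$ uniformly. Hence, after relabelling, $\theta_n^*:=\bar\theta_n-\mu\rho_*\iota\to\theta_0$ in probability. The function $\smax_\mu$ is symmetric and commutes with adding a constant to all coordinates. So with probability tending to one, $\theta_n^*$ minimizes over a fixed neighborhood of $\theta_0$ the function
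\[
\Lambda_n(\theta)=\P_nf_\theta^2-2\P_n[\eps f_\theta]+2\P_n[D_\mu f_\theta],\qquad
f_\theta=\smax_\mu(\theta Z)-\smax_\mu(\theta_0Z).
\]

\emph{Rate.} For any $t_n\to0$ let
\[
R_n(Z)=\sup_{0<\|\theta-\theta_0\|\le t_n}\frac{|f_\theta-(\theta-\theta_0)^\top\dot g|}{\|\theta-\theta_0\|}.
\]
The mean value theorem and Lemma~\ref{lem:smooth} show that $R_n\le2\|Z\|$ and $R_n\to0$ a.s. Thus $P[(1+\eps^2)R_n^2]\to0$, and uniformly on such balls
\begin{equation}\label{eq:quad}
\P_nf_\theta^2=(\theta-\theta_0)^\top H(\theta-\theta_0)+o_P(\|\theta-\theta_0\|^2).
\end{equation}
Also $|\P_n[D_\mu f_\theta]|\le O_P(\beta(\mu))\|\theta-\theta_0\|$. Combining these bounds and Lemma~\ref{lem:noise} with $\Lambda_n(\theta_n^*)\le0$ gives $\theta_n^*-\theta_0=O_P(r_n)$, where $r_n=n^{-1/2}+\beta(\mu)$.

\emph{Local expansion.} Put $\theta=\theta_0+r_nh$ with $\|h\|\le K$, and $F_{n,h}=\eps(f_\theta/r_n-h^\top\dot g)$. These functions have mean zero, and $PF_{n,h}^2\to0$. They vanish at $h=0$ and are Lipschitz in $h$ with the square integrable constant $2|\eps|\|Z\|$. The empirical processes of such classes are asymptotically equicontinuous \citep[Theorems 2.7.11 and 2.11.23]{VW}. Hence $\sup_h|\P_nF_{n,h}|=o_P(n^{-1/2})$.

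Since $w^\mu$ is $\mu^{-1}$-Lipschitz, \eqref{eq:D} gives
\[
\big|\P_n[D_\mu(f_\theta-r_nh^\top\dot g^\mu)]\big|\le K^2r_n^2\mu^{-1}\P_n[D_\mu\|Z\|^2]=o_P(r_n^2).
\]
Furthermore $(\P_n-P)[D_\mu\dot g^\mu]=O_P(\mu n^{-1/2})$. Together with \eqref{eq:quad}, we obtain uniformly in $\|h\|\le K$
\[
r_n^{-2}\Lambda_n(\theta_0+r_nh)=h^\top Hh-2h^\top\zeta_n+o_P(1),\qquad
\zeta_n=\frac{\P_n[\eps\dot g]-P[D_\mu\dot g^\mu]}{r_n}=O_P(1).
\]
Compare the values at the tight sequences $h_n=(\theta_n^*-\theta_0)/r_n$ and $H^{-1}\zeta_n$. This gives $(h_n-H^{-1}\zeta_n)^\top H(h_n-H^{-1}\zeta_n)\le o_P(1)$, which is \eqref{eq:expansion}.

\emph{Statements 1 and 2.} Sufficiency follows from the central limit theorem. The deterministic part of \eqref{eq:expansion} has norm of exact order $\mu$. If $X$ is bounded, then $\iota^\top P[D_\mu\dot g^\mu]=PD_\mu\ge c\beta(\mu)$, so after the shift it has norm of exact order $\beta(\mu)$. In either case, suppose that $\sqrt n$ times this norm does not tend to zero. Then along a subsequence the rescaled error either is not tight or has a normal limit with nonzero mean.

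\emph{Statement 3.} Let $\Gamma(z)$ be the gap between the two largest coordinates of $\theta_0z$. For the entropy, $\mu\log(1+e^{-\Gamma/\mu})\le D_\mu\le k\mu e^{-\Gamma/\mu}$. In \eqref{eq:sq}, weights $1/2$ on the two largest coordinates give $D_\mu\ge\mu/4-\Gamma/2$, while $1-\|w\|^2\le2(1-w_j)$ gives $D_\mu=0$ for $\Gamma\ge\mu$. In both cases
\[
c\mu\,\I(\Gamma\le\mu/4)\le D_\mu\le C\mu e^{-\Gamma/\mu}.
\]
It remains to show that $P(\Gamma\le t)\asymp t$ for small $t$. All cells have positive probability, so the slopes are distinct, and the bounded density gives the upper bound. For the lower bound, take two balls of equal radius inside the support, one in $C_1$ and one in $C_2$. Each of the parallel segments joining corresponding points contains a zero of the Lipschitz function $\Gamma$. It therefore contains an interval of length $ct$ on which $\Gamma\le t$. Fubini's theorem finishes the proof.
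\end{proof}

\subsection{Asymptotic normality of the refitted estimator}
We work under the conditions of Theorem~\ref{thm:main} and put $\delta^2=d/m+\mu^2$. The choice of $m$ and $\tau$ gives
\begin{equation}\label{eq:tuning}
m=o(n),\qquad\tau\to0,\qquad m^{-1/2}\le\delta\le B_n\delta\le\kappa_n^{1/4}=o(\tau^2).
\end{equation}
By Assumption~\ref{as:design}, ties between the true pieces have probability zero and $\E\|Z\|^2\le Cd$. There is also a constant $t_0>0$ with $P(|u^\top Z|\le t_0)\le1/(8kL)$ for all unit $u$. It follows that $t_0^2/(2L)\le u^\top H_ju\le C$, and hence $c\le v^\top\Sigma v\le C$.

We use the following consequence of symmetrization and the contraction inequality \citep[Theorem 4.12]{LT}. If $\psi$ is $K$-Lipschitz with $\psi(0)=0$ and $F$ is a nonrandom set, then
\begin{equation}\label{eq:contr}
\E\sup_{\|u\|\le1}\big|(\P_N-P)[\I(Z\in F)\psi(u^\top Z)]\big|\le4K(\E\|Z\|^2/N)^{1/2}.
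\end{equation}

\begin{lemma}\label{lem:pilot}
After a relabelling that depends only on the first $m$ observations,
\[
\|\hat\theta-\theta_0\|=O_P(\delta)\qquad\text{and}\qquad\P_m|\hat\Phi(\theta_0Z)-g_0(Z)|=O_P(\delta).
\]
\end{lemma}
\begin{proof}
Write the error of the fit as $\hat h=\hat\Phi^\mu(\hat\theta Z)-g_0(Z)=\hat f+h_{\hat\Phi}$, where
\[
\hat f=\hat\Phi^\mu(\hat\theta Z)-\hat\Phi^\mu(\theta_0Z),\qquad h_\Phi=\Phi^\mu(\theta_0Z)-g_0(Z).
\]
The number of forms is bounded. Chebyshev's inequality, conditionally on the design, therefore gives
\begin{equation}\label{eq:finite}
|\P_m[\eps h_\Phi]|\le O_P(m^{-1/2})\|h_\Phi\|_m\quad\text{simultaneously for all forms }\Phi.
\end{equation}
Since $\P_m(\eps-\hat h)^2\le\P_m(\eps-h_{\Phi_0})^2$ and $|h_{\Phi_0}|\le C\mu$, we have
\begin{equation}\label{eq:basic}
\|\hat h\|_m^2\le2\P_m[\eps\hat f]+2\P_m[\eps h_{\hat\Phi}]+O_P(\delta^2).
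\end{equation}
Apply Lemma~\ref{lem:noise} with $r=2L$ to each form, and use \eqref{eq:finite} with $\|h_\Phi\|_m=O_P(1)$. This shows that $\|\hat h\|_m=o_P(1)$.

The slabs $\{z:|u^\top z|\le t_0\}$, $\|u\|=1$, form a class of VC dimension $O(d)=o(m)$. By the Vapnik--Chervonenkis inequality, their empirical and true probabilities differ by $o_P(1)$ uniformly. So with probability tending to one every slab has $\P_m$-mass at most $1/(4kL)$, and every cell has mass at least $1/(2L)$.

Fix $j$. At each point, $\hat\Phi(\hat\theta z)$ equals one of the $k$ fitted pieces. Some piece $l=l(j)$ is therefore used on a subset of $C_j$ of mass at least $1/(2kL)$. Removing the slab in the direction of $\hat\theta_l-\theta_{0j}$ leaves mass at least $1/(4kL)$, and so
\[
t_0(4kL)^{-1/2}\|\hat\theta_l-\theta_{0j}\|\le\|\hat\Phi(\hat\theta Z)-g_0\|_m\le\|\hat h\|_m+C\mu=o_P(1).
\]
The true pieces are separated, so $j\mapsto l(j)$ is a permutation with probability tending to one. Relabel $\hat\theta$ and $\hat\Phi$ accordingly, and redefine $\hat f$. This leaves $\hat h$ and \eqref{eq:basic} unchanged, and gives
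\begin{equation}\label{eq:ident}
\|\hat\theta-\theta_0\|\le C_1(\|\hat h\|_m+\mu).
\end{equation}

We now return to \eqref{eq:basic}. Lemma~\ref{lem:noise} with $\lambda=1/(8C_1^2)$ gives $2\P_m[\eps\hat f]\le\frac12\|\hat h\|_m^2+O_P(\delta^2)$. Moreover
\[
\|h_{\hat\Phi}\|_m\le\|\hat h\|_m+\|\hat\theta-\theta_0\|(\P_m\|Z\|^2)^{1/2}=O_P(\sqrt d)(\|\hat h\|_m+\mu).
\]
With \eqref{eq:finite} this yields $\|\hat h\|_m^2\le O_P(\delta)\|\hat h\|_m+O_P(\delta^2)$. Hence $\|\hat h\|_m=O_P(\delta)$, and \eqref{eq:ident} gives the first claim. For the second,
\[
\P_m|\hat\Phi(\theta_0Z)-g_0|\le\|\hat h\|_m+C\mu+k\|\hat\theta-\theta_0\|\sup_{\|u\|=1}\P_m|u^\top Z|,
\]
and the supremum is $O_P(1)$ by \eqref{eq:contr}.
\end{proof}

\begin{lemma}\label{lem:labels}
With probability tending to one,
\begin{equation}\label{eq:event}
\max_{i>m}\max_j|(\hat\theta_j-\theta_{0j})^\top Z_i|\le\tau/4,
\end{equation}
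and $Z_i\in C_j$ for all $j$ and all $i\in I_j$. Moreover $I=\bigcup_jI_j$ satisfies $n-|I|=o_P(n)$.
\end{lemma}
\begin{proof}
Condition on the first $m$ observations. By a union bound and Assumption~\ref{as:rate}, the left side of \eqref{eq:event} is at most $B_n\|\hat\theta-\theta_0\|$ with probability tending to one. This is $o_P(\tau)$ by Lemma~\ref{lem:pilot} and \eqref{eq:tuning}.

Assume \eqref{eq:event}. For each index kept in line~2, the coordinates of $\theta_0Z_i$ are ordered as those of $\hat\theta Z_i$, with gaps greater than $\tau/2$. Both the assigned and the true label are therefore constant within a group. If they differ, the whole group lies in $F_{\hat\Phi}$, where
\[
F_\Phi=\{z:|\Phi(\theta_0z)-g_0(z)|>\tau/2\}.
\]
Lemma~\ref{lem:pilot} gives $\P_m(F_{\hat\Phi})=O_P(\delta/\tau)$. The sets $F_\Phi$ are nonrandom and bounded in number, so their frequencies in the two parts of the sample differ by $O_P(m^{-1/2})$ uniformly. Hence the number of $i>m$ with $Z_i\in F_{\hat\Phi}$ is $nO_P(\delta/\tau+m^{-1/2})=o_P(\tau n)$. With probability tending to one, line~3 discards every wrongly labelled group.

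Under \eqref{eq:event}, an index removed in line~2 satisfies $|(\theta_{0j}-\theta_{0l})^\top Z_i|\le3\tau/2$ for some $j\ne l$. There are $o_P(n)$ such indices by Assumptions~\ref{as:par} and~\ref{as:design}(a). Line~3 removes at most $k!\,\tau n$ indices, and $m=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:labels}. For fixed $K$ and every unit $u$,
\[
u^\top\hat H_ju\ge\P_n\big[\I(Z\in C_j)\min\{(u^\top Z)^2,K\}\big]-K(n-|I|)/n .
\]
Apply \eqref{eq:contr}, and then let $K\to\infty$ using Assumption~\ref{as:design}(b). This gives $u^\top\hat H_ju\ge u^\top H_ju-o_P(1)$ uniformly in $u$. So $\hat H=\mathrm{diag}(\hat H_1,\dots,\hat H_k)$ is invertible with probability tending to one, and
\begin{equation}\label{eq:onesided}
v^\top\hat H^{-1}v\le v^\top H^{-1}v+o_P(1).
\end{equation}

Put $\xi_i=v^\top H^{-1}\dot g(Z_i)$ and $\hat\xi_i=\I(i\in I)\,v^\top\hat H^{-1}\dot g(Z_i)$. Because all retained labels are correct, we have the exact identity
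\[
\sqrt n\,v^\top(\check\theta-\theta_0)=n^{-1/2}\sum_{i>m}\hat\xi_i\eps_i .
\]
The definition of $\hat H$ gives $n^{-1}\sum_i\hat\xi_i^2=v^\top\hat H^{-1}v$ and $n^{-1}\sum_i\hat\xi_i\xi_i=v^\top H^{-1}v$. The variables $\xi_i^2$ are uniformly integrable, so $n^{-1}\sum_{i>m}\xi_i^2=v^\top H^{-1}v+o_P(1)$. By \eqref{eq:onesided},
\[
0\le\frac1n\sum_{i>m}(\hat\xi_i-\xi_i)^2=v^\top\hat H^{-1}v-v^\top H^{-1}v+o_P(1)\le o_P(1).
\]
The weights $\hat\xi_i$, and the events on which we are working, are determined by $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$. Given these variables, the $\eps_i$ with $i>m$ are independent and centered, with variances at most $L$. The conditional Chebyshev and Markov inequalities give
\begin{equation}\label{eq:two}
n^{-1/2}\sum_{i>m}(\hat\xi_i-\xi_i)\eps_i=o_P(1),\qquad n^{-1}\sum_{i>m}(\hat\xi_i-\xi_i)^2\eps_i^2=o_P(1).
\end{equation}
Since $n^{-1/2}\sum_{i\le m}\xi_i\eps_i=O_P(\sqrt{m/n})$, statement~1 follows.

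The variables $\xi_i^2\eps_i^2$ are uniformly integrable with mean $v^\top\Sigma v$. Thus the Lindeberg condition holds, and $n^{-1}\sum_{i>m}\xi_i^2\eps_i^2=v^\top\Sigma v+o_P(1)$. By \eqref{eq:event}, each residual in $\hat s^2$ is within $\tau$ of $\eps_i$. The triangle inequality, \eqref{eq:onesided} and \eqref{eq:two} now give $\hat s=(v^\top\Sigma v)^{1/2}+o_P(1)$. This proves statement~2. The last assertion follows from the Cram\'er--Wold device.
\end{proof}

\subsection{The dimension threshold}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In $\mathcal P_d$ we have $\|\theta_0\|\le2$, the pieces are at distance at least $1$, and both cells have probability at least $1/4$ by the symmetry of $\nu_0$. The moment and tail conditions are immediate. For Assumption~\ref{as:design}(a), let the slope part of a unit vector $u$ have norm $r$. If $r>0$, then $u^\top Z$ has a density bounded by $C/r$. If $r\le1/2$ and $t\le1/4$, Chebyshev's inequality gives $P(|u^\top Z|\le t)\le Cr^2$. Together these give $P(|u^\top Z|\le t)\le Ct^{2/3}$.

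\emph{Statement 1.} Take $\Theta=\{\|\theta\|\le2\}$, $\mu=n^{-1/2}$, and $B_n$ a large multiple of $\sqrt{\log n}$. Let $\check b$ be the average of the two refitted intercepts. Its asymptotic variance is bounded over the class, so we may choose $C$ for which the corresponding normal probability of an error above $Cn^{-1/2}$ is at most $1/8$. If the statement failed for every $c$, it would fail along a sequence of models with $n\to\infty$ and $d\log n/n\to0$. This contradicts Theorem~\ref{thm:main}.

\emph{Statement 2: two families of models.} Below, $n$ is large in terms of $\eta$. Set
\[
M=\lfloor(\eta/16)\log n\rfloor,\qquad\Delta=e^{-15M},\qquad R=(80/\eta)^{1/2}>4 .
\]
Then $M\ge(\eta/20)\log n$ and $\Delta>2n^{-\eta}$. For a unit vector $u\in\R^{d-1}$ let $S=u^\top G/\sqrt M$. Under $\nu_0$ it has law $N(0,1/M)$, and $\nu_0(|S|>R)\le2n^{-2}$.

Let $g(t,s)=\max\{0,t+s\}$, take $a_0$ from Lemma~\ref{lem:moments}, and define
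\[
a_1=a_0\cdot(g+\Delta)+\Delta,\qquad \psi(t,s,y)=\{\tfrac12a_0(t,s)+\tfrac32y\,a_1(t,s)\}\,\I(|y|\le1).
\]
Then $|a_1|\le7e^{-M}$, $|\psi|\le11e^{-M}$, $\int\psi\,dy=a_0$ and $\int y\psi\,dy=a_1$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:orth}
\E[a_0(t,S)p(S)]=\E[a_1(t,S)p(S)]=0\qquad(|t|\le1,\ \deg p\le M).
\end{equation}
With $\varphi$ the standard normal density, let $Q_{0,u}$ and $Q_{1,u}$ have the following densities with respect to $\nu=\nu_0\otimes dy$, evaluated at $(t,s)=(T,S)$:
\[
q_0=\varphi(y-g),\qquad
q_1=\begin{cases}\varphi(y-g)+\psi,&|s|\le R,\\ \varphi(y-g-\Delta),&|s|>R.\end{cases}
\]
For $|s|\le R$ and $|y|\le1$ we have $q_0\ge\varphi(R+2)$. Hence $q_1/q_0\to1$ uniformly on $\{|s|\le R\}$, and $q_1>0$. Recall that $a_0=0$ for $|s|>4$. For all $(t,s)$ we then have
\[
\int q_1\,dy=1+a_0,\qquad\int yq_1\,dy=(1+a_0)(g+\Delta).
\]
By \eqref{eq:orth} with $p=1$, $Q_{1,u}$ is a probability measure. Its design density is $1+a_0$ and its regression function is $g+\Delta$. The conditional density of its error is either $\varphi$ or $(1+o(1))\varphi(\cdot+\Delta)$, uniformly. So $Q_{0,u}$ and $Q_{1,u}$ belong to $\mathcal P_d$, with $\gamma=u/\sqrt M$ and with $b=0$ and $b=\Delta$ respectively.

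\emph{Changing one observation at a time.} Let $u$ be uniform on the sphere. For $0\le i\le n$ let $\mathbb H_i$ be the law of the data when, given $u$, the observations are independent, the first $i$ from $Q_{1,u}$ and the others from $Q_{0,u}$. We will show that
\begin{equation}\label{eq:hybrid}
\|\mathbb H_i-\mathbb H_{i-1}\|_{L_1}\le10n^{-2}\qquad(1\le i\le n).
\end{equation}
Let $\mathcal D$ consist of all observations except the $i$th. The pair $(u,\mathcal D)$ has the same law in the two experiments. Writing $\pi$ for the posterior of $u$ given $\mathcal D$, we get
\[
\|\mathbb H_i-\mathbb H_{i-1}\|_{L_1}=\E\Big\|\int(q_1-q_0)\,\pi(du)\Big\|_{L_1(\nu)} .
\]
The function $q_1-q_0-\psi$ vanishes for $|s|\le R$ and has $L_1(dy)$-norm at most $3$ elsewhere. With $\bar a_j=\int a_j(T,u^\top G/\sqrt M)\,\pi(du)$, it follows that
\begin{equation}\label{eq:step}
\|\mathbb H_i-\mathbb H_{i-1}\|_{L_1}\le6n^{-2}+\E\|\bar a_0\|_{L_2(\nu_0)}+\tfrac32\E\|\bar a_1\|_{L_2(\nu_0)} .
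\end{equation}
The orthonormal Hermite polynomials satisfy $\E[\mathrm{He}_l(u^\top G)\mathrm{He}_{l'}(u'^\top G)]=\I(l=l')\langle u,u'\rangle^l$ for unit vectors $u,u'$. By \eqref{eq:orth}, the expansion of $a_j(t,\cdot/\sqrt M)$ contains only degrees above $M$. Since $|a_j|\le1$,
\begin{equation}\label{eq:overlap}
\E\|\bar a_j\|_{L_2(\nu_0)}^2\le\E|\langle u,u'\rangle|^M,
\end{equation}
where $u,u'$ are conditionally independent draws from $\pi$. We may take $u$ to be the true direction and $u'$ a posterior draw.

\emph{The posterior overlap is small.} Let $Q_*$ have $\nu$-density $q_*=\varphi(y-g(t,0))$, which does not depend on $u$. We use $\int\varphi(y-x)^2/\varphi(y-x')\,dy=e^{(x-x')^2}$, together with $q_*\ge\varphi(2)$ for $|y|\le1$. For $j=0,1$ the triangle inequality gives
\[
\int\frac{q_j^2}{q_*}\,d\nu\le\Big\{\big(\E e^{2S^2+2\Delta^2}\big)^{1/2}+Ce^{-M}\Big\}^2\le e^{3/M},
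\]
because $\E e^{2S^2}=(1-4/M)^{-1/2}$.

Compare the law of $(u,\mathcal D,u')$ with the law under which $\mathcal D\sim Q_*^{n-1}$ is independent of $u$, and $u'$ is generated from $\mathcal D$ by the same kernel $\pi$. The likelihood ratio has second moment at most $e^{3n/M}$. Under the comparison law $u$ is independent of $u'$, so the spherical cap bound \citep[Lemma 2.2]{Ball} shows that $|\langle u,u'\rangle|>\omega$ has probability at most $2e^{-(d-1)\omega^2/2}$.

Take $\omega=e^{-80/\eta}$, so that $\omega^M\le n^{-4}$. Choose $C_\eta$ so that $d\ge C_\eta n/\log n$ implies $(d-1)\omega^2/2\ge4n/M$. Under the original law, the Cauchy--Schwarz inequality gives
\[
\Pr(|\langle u,u'\rangle|>\omega)\le\big(2e^{3n/M-4n/M}\big)^{1/2}\le n^{-4}.
\]
The right side of \eqref{eq:overlap} is therefore at most $2n^{-4}$. Inserting this in \eqref{eq:step} proves \eqref{eq:hybrid}.

\emph{Conclusion.} Summing \eqref{eq:hybrid}, the total variation distance between $\mathbb H_0$ and $\mathbb H_n$ is at most $5/n$. The events $\{|\hat b|\le n^{-\eta}\}$ and $\{|\hat b-\Delta|\le n^{-\eta}\}$ are disjoint, so
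\[
\mathbb H_0(|\hat b|>n^{-\eta})+\mathbb H_n(|\hat b-\Delta|>n^{-\eta})\ge1-5/n .
\]
Each term is an average of error probabilities over models in $\mathcal P_d$, which proves statement~2.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:add}
\begin{lemma}\label{lem:noise}
Suppose that $\E(\eps\mid X)=0$ and $\E[\eps^2\|Z\|^2]\le Cd$. Let $\Psi:\R^k\to\R$ be nonrandom and $1$-Lipschitz, possibly depending on $n$, and put $N(\theta)=|\P_m[\eps\{\Psi(\theta Z)-\Psi(\theta_0Z)\}]|$. Then
\[
\E\sup_{\|\theta-\theta_0\|\le r}N(\theta)\le Cr\sqrt{d/m},
\]
and for every fixed $\lambda>0$ we have $\sup_\theta\{N(\theta)-\lambda\|\theta-\theta_0\|^2\}=O_P(d/m)$.
\end{lemma}
\begin{proof}
Let $\sigma_i,\sigma_{ij}$ be independent random signs. The vector contraction inequality of \citet{Maurer} states that if $|\chi_i(\theta)-\chi_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|$ for all $i,\theta,\theta'$, then
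\[
\E\sup_\theta\sum_i\sigma_i\chi_i(\theta)\le\sqrt2\,\E\sup_\theta\sum_{i,j}\sigma_{ij}\phi_i(\theta)_j .
\]
Symmetrize, and apply this conditionally on the data with $\phi_i(\theta)=\eps_i(\theta-\theta_0)Z_i$. The process vanishes at $\theta_0$, so the absolute value costs a factor of at most $2$. The expected supremum is thus at most $4\sqrt2\,r(k\,\E[\eps^2\|Z\|^2]/m)^{1/2}$.

The second claim follows by peeling, as in \citet[Lemma 4.1]{KimPollard}. Let $r_0=K\sqrt{d/m}$. Apply Markov's inequality on the shells $2^lr_0<\|\theta-\theta_0\|\le2^{l+1}r_0$, $l\ge0$. The probability that $N(\theta)>\lambda\|\theta-\theta_0\|^2$ on some shell is at most $\sum_lC2^{-l}/(\lambda K)$, which is small for large $K$. On the ball of radius $r_0$ the supremum of $N$ is $O_P(Kd/m)$.
\end{proof}

The last lemma is the only place where the lower bound uses the kink. It has no analogue for affine $g$.

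\begin{lemma}\label{lem:moments}
Let $M$ be large, $S\sim N(0,1/M)$, $\Delta=e^{-15M}$ and $g(t,s)=\max\{0,t+s\}$. There is a measurable function $a_0$ on $[-1,1]\times\R$, vanishing for $|s|>4$ and bounded by $e^{-M}$, such that
\[
\E[a_0(t,S)p(S)]=0,\qquad\E[a_0(t,S)g(t,S)p(S)]=-\Delta\,\E p(S)
\]
for all $|t|\le1$ and all polynomials $p$ of degree at most $M$.
\end{lemma}
\begin{proof}
Let $U_+=[2,4]$ and $U_-=[-4,-2]$. Then $g\ge1$ for $s\in U_+$ and $g=0$ for $s\in U_-$. With $\ell_l$ the Legendre polynomials, the kernels
\[
K_\pm(s,s')=\sum_{l=0}^M(l+\tfrac12)\,\ell_l(s\mp3)\,\ell_l(s'\mp3)
\]
satisfy $\int_{U_\pm}K_\pm(s,s')p(s)\,ds=p(s')$ for all real $s'$ and $\deg p\le M$. We have $|\ell_l(x)|\le1$ for $|x|\le1$ and $|\ell_l(x)|\le(2|x|)^l$ otherwise. Therefore
\[
|K_\pm(s,s')|\le(M+1)^2(2|s'|+6)^M\qquad(s\in U_\pm).
\]
Define $\alpha(t,s)=0$ for $s\notin U_+\cup U_-$, and
\[
\alpha(t,s)=-\frac{\Delta\,\E K_+(s,S)}{g(t,s)}\quad(s\in U_+),\qquad
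\alpha(t,s)=-\int_{U_+}K_-(s,s')\alpha(t,s')\,ds'\quad(s\in U_-).
\]
The reproducing property gives $\int\alpha gp\,ds=-\Delta\,\E p(S)$ and $\int\alpha p\,ds=0$. Let $a_0$ be $\alpha$ divided by the density of $S$. The two identities of the lemma follow.

Since $\E|S|^M\le1$, Minkowski's inequality gives $\E(2|S|+6)^M\le8^M$. Hence $|\alpha|\le2\Delta(M+1)^4\,8^M14^M$. The density of $S$ is at least $e^{-8M}$ on $[-4,4]$. As $112<e^5$, we obtain $|a_0|\le2(M+1)^4e^{-2M}\le e^{-M}$ for large $M$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ball(1997)]{Ball} Ball, K. (1997). An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1--58. Cambridge University Press.
\bibitem[Cai and Low(2011)]{CaiLow} Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
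\bibitem[Chang and Kuchibhotla(2026)]{Chang} Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem[Das et~al.(2016)]{Das} Das, R., Banerjee, M., Nan, B. and Zheng, H. (2016). Fast estimation of regression parameters in a broken-stick model for longitudinal data. \emph{J. Amer. Statist. Assoc.} 111, 1132--1143.
\bibitem[Diakonikolas et~al.(2017)]{DKS} Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc. FOCS}.
\bibitem[Feder(1975)]{Feder} Feder, P. (1975). On asymptotic distribution theory in segmented regression problems: identified case. \emph{Ann. Statist.} 3, 49--83.
\bibitem[Fernandes et~al.(2021)]{Fernandes} Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \emph{J. Bus. Econom. Statist.} 39, 338--357.
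\bibitem[Ghosh et~al.(2019)]{Ghosh} Ghosh, A., Pananjady, A., Guntuboyina, A. and Ramchandran, K. (2019). Max-affine regression: provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255.
\bibitem[Hahn et~al.(2025)]{HBS} Hahn, G., Banerjee, M. and Sen, B. (2025). Parameter estimation and inference in a continuous piecewise linear regression model. arXiv:2503.06303.
\bibitem[Kanj and Lee(2026)]{KanjLee} Kanj, H. and Lee, K. (2026). Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959.
\bibitem[Kim and Pollard(1990)]{KimPollard} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem[Kim and Lee(2023)]{KimLee} Kim, S. and Lee, K. (2023). Max-affine regression via first-order methods. arXiv:2308.08070.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
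\bibitem[Lin et~al.(2024)]{Lin} Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\bibitem[Maurer(2016)]{Maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, 3--17. Springer.
\bibitem[Mazumder et~al.(2019)]{Mazumder} Mazumder, R., Choudhury, A., Iyengar, G. and Sen, B. (2019). A computational framework for multivariate convex regression and its variants. \emph{J. Amer. Statist. Assoc.} 114, 318--331.
\bibitem[Mendelson(2015)]{Mendelson} Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62, Article 21.
\bibitem[Nesterov(2005)]{Nesterov} Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 127--152.
\bibitem[Ovchinnikov(2002)]{Ovchinnikov} Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. \emph{Beitr\"age Algebra Geom.} 43, 297--302.
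\bibitem[van~de Geer(1988)]{vdGeer} van de Geer, S. (1988). \emph{Regression Analysis and Empirical Processes}. CWI Tract 45.
\bibitem[van~der Vaart and Wellner(1996)]{VW} van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}
\end{document}
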